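\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Direct convergence proof for the vectorial PPA]{A Direct Convergence Proof for the Proximal Algorithm in Nonconvex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the vectorial proximal point algorithm for locally Lipschitz multiobjective problems in Hilbert spaces. We prove in a few lines that its strong cluster points are Pareto critical in terms of limiting subgradients. The proof compares function values and needs no optimality conditions for the subproblems. In finite dimensions it gives, under fewer assumptions, the main theorem of Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{source}, with a necessary repair of their definition of criticality. In infinite dimensions their theorem concerns weak cluster points, and we show that it is false even for one smooth objective. We prove it for quasiconvex objectives, and also under the closedness property on which the original argument relies.
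\end{abstract}

\maketitle

\section{Introduction}

In multiobjective optimization one seeks points at which the components of a vector function $F=(f_1,\ldots,f_m)$ cannot all be decreased within a feasible set $\Omega$. The {\em proximal point algorithm} (PPA) of Bonnel, Iusem and Svaiter \cite{BIS} moves from $x^k$ to a weak Pareto point of a quadratic regularization of $F$ on the set $\Omega_k$ of feasible points that are at least as good as $x^k$ in every component.

The analysis in \cite{BIS} treats convex problems through the optimality condition of a scalarized subproblem. Scalarization is also used by Apolin\'ario et al.\ \cite{APO} for quasiconvex objectives, and by Bento, Ferreira and Sousa Junior \cite{BFS} for maxima of smooth functions when the sets $\Omega_k$ are convex. Bento et al.\ \cite{B18} cover all locally Lipschitz objectives in finite dimensions by applying to each subproblem a Fritz John condition with Clarke's generalized gradients. Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{source} follow this plan with limiting subgradients in Hilbert spaces. They derive the Fritz John condition from Ekeland's principle and exact penalization, as they do again in \cite{B25}. They then show that $\|x^{k+1}-x^k\|\to0$, extract convergent subsequences of multipliers, subgradients and normals, and invoke a closed-graph theorem. Their main result \cite[Theorem~5]{source} asserts that every {\em weak} cluster point of the iterates is Pareto critical.\footnote{Statement numbers and all comments on \cite{source} refer to the arXiv version of March 2024. We have not compared it with the journal version.}

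Our purpose is to give a simpler proof. We pass to the limit first and differentiate afterwards. The definition of the step shows at once that a strong cluster point $\hat x$ minimizes the single function
\[
z\mapsto\max_i\{f_i(z)-f_i(\hat x)\}+\frac b2\|z-\hat x\|^2
\]
on $\Omega$, where $b$ bounds the regularization parameters. Pareto criticality is Fermat's rule for this function. All the steps of \cite{source} listed above disappear, and only the textbook sum and maximum rules, also used there, remain. For the Clarke criticality studied in \cite{B18,BFS}, even these are unnecessary.

We do not prove \cite[Theorem~5]{source} as printed, because it is false, for two independent reasons. First, the printed definition of criticality is stronger than the property derived in its proof, and it excludes Pareto points of convex problems on the line (Remark~\ref{rem:def}). We use the derived property instead. Second, in infinite dimensions a weak cluster point need not be critical, even for one $C^\infty$ objective without constraints (Proposition~\ref{prop:counter}). Assuming of the parameters only the upper bound $b$, we prove the criticality of
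\begin{itemize}
\item all strong cluster points, which is the whole assertion in finite dimensions (Theorem~\ref{thm:main});
\item all weak cluster points, if the closedness property used in \cite{source} is made a hypothesis (Theorem~\ref{thm:weak});
\item all weak cluster points, with no closedness hypothesis, if the objectives are quasiconvex (Theorem~\ref{thm:quasi}).
\end{itemize}

The ingredients have precedents. Taking limits in the inequality that defines a step is a familiar device in scalar optimization; see, e.g., Razaviyayn, Hong and Luo \cite{RHL}. Regularized maxima of objective differences underlie the merit functions of Tanabe, Fukuda and Yamashita \cite{TFY}. The observation that a point dominating a cluster point is feasible for every subproblem is used in \cite{BFS}. That criticality can be lost under weak limits is also known; see, e.g., \cite[Example~D.1]{SBMS}. Our counterexample shows that the loss occurs along a sequence generated by the PPA.

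Section~\ref{sec:prelim} fixes the terminology and recalls the calculus rules. Section~\ref{sec:alg} describes the algorithm and proves the inequality on which the analysis rests. The convergence results and the counterexample are in Section~\ref{sec:conv}.

\section{Pareto criticality and generalized differentiation}\label{sec:prelim}

Throughout, $\mathcal H$ is a real Hilbert space, $\Omega\subset\mathcal H$ is nonempty, closed and convex, and $F=(f_1,\ldots,f_m):\mathcal H\to\mathbb R^m$ is locally Lipschitz. Put $\mathcal I:=\{1,\ldots,m\}$ and $\mathbb N:=\{0,1,\ldots\}$. For $u,v\in\mathbb R^m$ we write $u\preceq v$ if $u_i\le v_i$ for all $i$, and $u\prec v$ if $u_i<v_i$ for all $i$. A point $\bar x$ of a set $S$ is a {\em weak Pareto point} of $F$ in $S$ if no $z\in S$ satisfies $F(z)\prec F(\bar x)$. A strong (weak) cluster point of a sequence is the strong (weak) limit of a subsequence.

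Let $f:\mathcal H\to(-\infty,\infty]$ be lower semicontinuous and finite at $x$. A vector $\omega$ is a {\em Fr\'echet subgradient} of $f$ at $x$ if $f(z)\ge f(x)+\langle\omega,z-x\rangle+o(\|z-x\|)$. The {\em limiting subdifferential} $\partial^Mf(x)$ consists of the weak limits of sequences of Fr\'echet subgradients at points $z^l\to x$ with $f(z^l)\to f(x)$. It is nonempty for locally Lipschitz $f$, equals $\{\nabla f(x)\}$ for $f$ of class $C^1$, and is the usual subdifferential $\partial f(x)$ for convex $f$; see \cite{M}. For the indicator function $\delta_\Omega$ it is thus the normal cone
\[
N(x;\Omega):=\{\nu\in\mathcal H:\langle\nu,y-x\rangle\le0\ \text{ for all }y\in\Omega\}.
\]
With $\Delta:=\{\mu\in\mathbb R^m:0\preceq\mu,\ \sum_i\mu_i=1\}$, set
\[
D(x):=\bigcup_{\mu\in\Delta}\ \sum_{i\in\mathcal I}\mu_i\,\partial^Mf_i(x)+N(x;\Omega),\qquad x\in\Omega.
\]

\begin{definition}\label{def:crit}
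A point $\bar x\in\Omega$ is {\em Pareto critical} if $0\in D(\bar x)$, that is, if there are $\mu\in\Delta$ and $\omega_i\in\partial^Mf_i(\bar x)$ with $\langle\sum_i\mu_i\omega_i,y-\bar x\rangle\ge0$ for all $y\in\Omega$.
\end{definition}

\begin{remark}\label{rem:def}
This is inclusion (4.5) of \cite{source}, the strongest conclusion about the cluster point reached in the proof there. It implies the property with which that proof ends:
\begin{equation}\label{eq:dir}
\text{for each $y\in\Omega$ there are $i\in\mathcal I$ and $\omega\in\partial^Mf_i(\bar x)$ with }\langle\omega,y-\bar x\rangle\ge0.
\end{equation}
The printed \cite[Definition~1]{source} asks for one pair $(i,\omega)$ that serves all $y$. For $m=1$ this is our definition. For $m=2$ it makes the theorem false. Indeed, take $\Omega=\mathbb R$ and $F(x)=(1+(x-1)^2,1+(x+1)^2)$. Only $x=0$ satisfies $F(x)\preceq F(0)$, so the PPA started at $0$ stays there, while $f_1'(0)$ and $f_2'(0)$ are both nonzero.
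\end{remark}

We use three standard rules, found in \cite[Proposition~1.114, Theorems~3.36 and 3.46]{M}.
\begin{itemize}
\item {\em Fermat's rule.} If $x$ minimizes $f$, then $0\in\partial^Mf(x)$.
\item {\em Sum rule.} If $f$ is locally Lipschitz and $g$ is lower semicontinuous and finite at $x$, then $\partial^M(f+g)(x)\subset\partial^Mf(x)+\partial^Mg(x)$.
\item {\em Maximum rule.} If $g_1,\ldots,g_m$ are locally Lipschitz, then $\partial^M(\max_ig_i)(x)\subset\bigcup_{\mu\in\Delta}\sum_i\mu_i\partial^Mg_i(x)$.
\end{itemize}
Let $v\in\mathbb R^m$, and let $h:\mathcal H\to\mathbb R$ be convex and continuous. Applied to $\max_i\{f_i-v_i\}+h+\delta_\Omega$, these rules say that
\begin{equation}\label{eq:fermat}
p\ \text{ minimizes }\ \max_{i\in\mathcal I}\{f_i-v_i\}+h\ \text{ on }\Omega
\quad\Longrightarrow\quad 0\in D(p)+\partial h(p).
\end{equation}

\section{The vectorial proximal point algorithm}\label{sec:alg}

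Fix numbers $\lambda_k>0$ and vectors $\varepsilon^k\in\mathbb R^m$ with $0\prec\varepsilon^k$ and $\|\varepsilon^k\|=1$. In particular, $0<\varepsilon^k_i\le1$.

\medskip
\noindent{\bf Algorithm.}\\
{\em Initialization}: Pick $x^0\in\Omega$.\\
{\em Stopping rule}: If $x^k$ is Pareto critical, all later iterates equal $x^k$.\\
{\em Iterative step}: Otherwise let $x^{k+1}$ be a weak Pareto point of $F_k$ in $\Omega_k$, where
\[
F_k(x):=F(x)+\frac{\lambda_k}2\|x-x^k\|^2\varepsilon^k,\qquad
\Omega_k:=\{x\in\Omega:F(x)\preceq F(x^k)\}.
\]

A run that stops is eventually constant at a critical point and needs no analysis. From now on, $\{x^k\}$ is therefore any sequence that obeys the iterative step for every $k$. Since $x^{k+1}\in\Omega_k$, each sequence $\{f_i(x^k)\}$ is nonincreasing.

\begin{proposition}\label{prop:key}
Let $v\in\mathbb R^m$ satisfy $v\preceq F(x^k)$ for all $k$. Then
\begin{equation}\label{eq:key}
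\max_{i\in\mathcal I}\{f_i(z)-v_i\}+\frac{\lambda_k}2\|z-x^k\|^2\ge0\quad\text{for all }z\in\Omega,\ k\in\mathbb N.
\end{equation}
\end{proposition}

\begin{proof}
If \eqref{eq:key} fails for some $z$ and $k$, then $F_k(z)\prec v$, because $\varepsilon_i^k\le1$. Hence
\[
F(z)\preceq F_k(z)\prec v\preceq F(x^k)
\qquad\text{and}\qquad
F_k(z)\prec v\preceq F(x^{k+1})\preceq F_k(x^{k+1}).
\]
The first chain gives $z\in\Omega_k$, and then the second contradicts the choice of $x^{k+1}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The hypotheses of \cite[Theorem~5]{source} are $0<a\le\lambda_k\le b$ and $\varepsilon^k_i\ge c>0$, together with two standing assumptions. These are positivity, $0\prec F$, and completeness: for every sequence starting at $x^0$ along which $F$ is nonincreasing, some value of $F$ lies below all the values along the sequence. In this section we assume only that
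\begin{equation}\label{eq:b}
\lambda_k\le b\quad\text{for all }k\in\mathbb N,
\end{equation}
unless more is stated.

\subsection{Locally Lipschitz case}

Here is the main result.

\begin{theorem}\label{thm:main}
Every strong cluster point $\hat x$ of $\{x^k\}$ satisfies
\begin{equation}\label{eq:limit}
\max_{i\in\mathcal I}\{f_i(z)-f_i(\hat x)\}+\frac b2\|z-\hat x\|^2\ge0\quad\text{for all }z\in\Omega
\end{equation}
and is Pareto critical. In particular, if $\dim\mathcal H<\infty$, then every weak cluster point is Pareto critical.
\end{theorem}

\begin{proof}
Let $x^{k_l}\to\hat x$, so that $\hat x\in\Omega$. Since $F$ is continuous and $\{F(x^k)\}$ is nonincreasing, $F(\hat x)\preceq F(x^k)$ for all $k$. Take $v=F(\hat x)$ and $k=k_l$ in \eqref{eq:key}, use \eqref{eq:b}, and let $l\to\infty$. This gives \eqref{eq:limit}. The left-hand side of \eqref{eq:limit} vanishes at $z=\hat x$, so $\hat x$ minimizes it on $\Omega$. The quadratic term has zero gradient at $\hat x$, and \eqref{eq:fermat} yields $0\in D(\hat x)$.
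\end{proof}

\begin{remark}
(a) Given $y\in\Omega$, put $z=\hat x+t(y-\hat x)$ in \eqref{eq:limit}, divide by $t$, and let $t\downarrow0$. Then
\[
\max_{i\in\mathcal I}\ \limsup_{t\downarrow0}\frac{f_i(\hat x+t(y-\hat x))-f_i(\hat x)}t\ge0.
\]
Clarke's directional derivative majorizes this upper limit. So criticality in the sense of \cite{B18,BFS} follows with no subdifferential calculus at all.

(b) Inequality \eqref{eq:limit} is strictly stronger than criticality. For $f(x)=\min\{x,0\}$ on $\mathbb R$, the origin is critical but violates \eqref{eq:limit} for every $b$.

(c) Assumption \eqref{eq:b} cannot be omitted. For $f(x)=1+|x|$ on $\mathbb R$, $x^0=2$ and $\lambda_k=2^{k+1}$, the iterates $x^k=1+2^{-k}$ tend to the noncritical point $1$.
\end{remark}

\subsection{Weak cluster points}

In infinite dimensions, ``strong'' cannot be replaced by ``weak'' in Theorem~\ref{thm:main}. The next example has $m=1$, $\Omega=\mathcal H$ and a smooth objective, so all the notions of criticality in Remark~\ref{rem:def} mean $\nabla f=0$. The objective is positive and attains its minimum, so every hypothesis of \cite[Theorem~5]{source} holds. The idea is to make the PPA perform the power method.

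\begin{proposition}\label{prop:counter}
There are a positive coercive $C^\infty$ function $f$ on $\ell^2(\mathbb N)$ that attains its minimum, and a point $x^0$, with the following property. The Algorithm with $\lambda_k=\varepsilon^k=1$ generates a unique sequence, never stops, and satisfies $x^k\rightharpoonup0$, whereas $\nabla f(0)\ne0$.
\end{proposition}

\begin{proof}
Let $e_0,e_1,\ldots$ be the standard basis. Define $Ae_n:=\sigma_ne_n$, where $\sigma_0:=1$ and $\sigma_n:=1+1/n$ for $n\ge1$. Put $q(x):=\langle Ax,x\rangle$, so that $\|x\|^2\le q(x)\le2\|x\|^2$, and
\[
g(x):=1+\tfrac14q(x)^2-\tfrac12\|x\|^2\ \ge\ \tfrac34+\tfrac14(\|x\|^2-1)^2.
\]
Thus $g$ is coercive and has the minimum value $g(e_0)=3/4$.

We first run the iteration for $g$ from $x^0:=\sum_{n\ge1}2^{-n}e_n$. Up to a constant, $g+\frac12\|\cdot-x^k\|^2$ equals $\frac14q^2-\langle\cdot,x^k\rangle$, which is continuous, strictly convex and coercive. Its unique minimizer $x^{k+1}$ satisfies
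\[
q(x^{k+1})Ax^{k+1}=x^k.
\]
By induction, $x^k$ is a positive multiple of $A^{-k}x^0$. In particular, $x^k$ is nonzero and is not an eigenvector of $A$, so $\nabla g(x^k)=q(x^k)Ax^k-x^k\ne0$. Since $\|x^0\|^2=1/3$, we have
\[
1-\tfrac12\|x^k\|^2\le g(x^k)\le g(x^0)\le1+\tfrac19-\tfrac16=1-\tfrac1{18}.
\]
Hence $\|x^k\|\ge1/3$, and $\{x^k\}$ is bounded by coercivity. Moreover, $\langle x^k,e_0\rangle=0$, and for each $n\ge1$,
\[
\langle x^k,e_n\rangle=2\Big(\frac{\sigma_{n+1}}{\sigma_n}\Big)^k\langle x^k,e_{n+1}\rangle\to0\quad\text{as }k\to\infty.
\]
Therefore $x^k\rightharpoonup0$.

Now we raise $g$ near the origin. Choose a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1$ and $\theta(t)=0$ for $t\ge1/16$, and set
\[
f(x):=g(x)+(1+\langle x,e_0\rangle)\,\theta(\|x\|^2).
\]
Then $f\ge g$, with equality when $\|x\|\ge1/4$, and so near $e_0$ and near every $x^k$. Consequently $f$ is coercive, $\min f=3/4$, $\nabla f(x^k)\ne0$, and $x^{k+1}$ is the unique minimizer of $f+\frac12\|\cdot-x^k\|^2$. Finally, $\nabla f(0)=e_0$.
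\end{proof}

The faulty step in \cite{source} is its Theorem~2, which states that the graph of $\partial^Mf$ is closed under weak convergence of both the points and the subgradients. In our example $x^{k+1}\rightharpoonup0$ and $\nabla f(x^{k+1})=x^k-x^{k+1}\rightharpoonup0$, yet $\nabla f(0)\ne0$.

If a closedness property of this kind is assumed, the assertion about weak cluster points also follows quickly from Proposition~\ref{prop:key}. It suffices to require that
\begin{equation}\label{eq:closed}
p^l\in\Omega,\quad p^l\rightharpoonup p,\quad r^l\in D(p^l),\quad \|r^l\|\to0
\quad\Longrightarrow\quad0\in D(p).
\end{equation}
The limit passage in \cite{source} treats the subgradients as bounded along weakly convergent sequences, and the graphs of $\partial^Mf_i$ and $N(\cdot\,;\Omega)$ as weakly sequentially closed. Whenever these properties hold, so does \eqref{eq:closed}: the multipliers, subgradients and normals in $r^l=\sum_i\mu_i^l\omega_i^l+\nu^l$ are then bounded, and one passes to weakly convergent subsequences.

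\begin{theorem}\label{thm:weak}
Suppose that $\{F(x^k)\}$ is bounded below, as it is when $0\prec F$. Then there are $p^k\in\Omega$ and $r^k\in D(p^k)$ with $\|p^k-x^k\|\to0$ and $\|r^k\|\to0$. If \eqref{eq:closed} holds, every weak cluster point of $\{x^k\}$ is Pareto critical.
\end{theorem}

\begin{proof}
Let $v:=\lim_kF(x^k)$ and $\psi_k:=\max_i\{f_i-v_i\}+\frac b2\|\cdot-x^k\|^2$. Then $\psi_k\ge0$ on $\Omega$ by \eqref{eq:key}, and $\psi_k(x^k)\to0$. Choose positive numbers $\eta_k\to0$ with $\psi_k(x^k)\le\eta_k^2$. Thus $x^k$ minimizes the continuous function $\psi_k$ on the complete set $\Omega$ to within $\eta_k^2$. In this situation Ekeland's principle \cite[Theorem~2.26]{M} provides $p^k\in\Omega$ with $\|p^k-x^k\|\le\eta_k$ that minimizes $\psi_k+\eta_k\|\cdot-p^k\|$ on $\Omega$. By \eqref{eq:fermat}, $D(p^k)$ contains a vector $r^k$ with $\|r^k\|\le(b+1)\eta_k$. If $x^{k_l}\rightharpoonup\hat x$, then $p^{k_l}\rightharpoonup\hat x$, and \eqref{eq:closed} gives $0\in D(\hat x)$.
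\end{proof}

\subsection{Quasiconvex and pseudoconvex cases}

Call $F$ {\em quasiconvex} if every $f_i$ has convex sublevel sets. For such $F$, no closedness hypothesis is needed. Put $E:=\bigcap_k\Omega_k$.

Step~2 below is Opial's classical argument. Step~3 adapts the fact that a sequence which is Fej\'er monotone with respect to a set with interior points converges strongly. For both, see \cite[Chapter~5]{BC}. Related results for one smooth quasiconvex objective are due to Goudou and Munier \cite{GM}.

\begin{theorem}\label{thm:quasi}
Let $F$ be quasiconvex. Then every weak cluster point of $\{x^k\}$ lies in $E$ and is Pareto critical. If $E\ne\emptyset$, the whole sequence converges weakly, and either its limit is a weak Pareto point of $F$ in $\Omega$ or the convergence is strong.
\end{theorem}

\begin{proof}
The sets $\Omega_k$ are closed, convex and decreasing, and $x^k\in\Omega_k$. Hence all weak cluster points lie in $E$, and we may assume that $E\ne\emptyset$.

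{\it Step}~1 ({\em Fej\'er monotonicity}). A point $z\in\Omega_{k+1}\subset\Omega_k$ with $\|z-x^k\|<\|x^{k+1}-x^k\|$ would satisfy $F_k(z)\prec F_k(x^{k+1})$. So $x^{k+1}$ is the projection of $x^k$ onto $\Omega_{k+1}$, and therefore
\begin{equation}\label{eq:fejer}
\|x^{k+1}-w\|\le\|x^k-w\|\quad\text{for all }w\in E,\ k\in\mathbb N.
\end{equation}

{\it Step}~2 ({\em Weak convergence}). By \eqref{eq:fejer}, the sequence is bounded. If $w$ and $w'$ are weak cluster points, then $\|x^k-w\|^2-\|x^k-w'\|^2$ converges, and hence so does $\langle x^k,w-w'\rangle$. Thus $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. It follows that $x^k\rightharpoonup\hat x$ for some $\hat x\in E$.

{\it Step}~3 ({\em Criticality of the limit}). If $\hat x$ is a weak Pareto point, it minimizes $\max_i\{f_i-f_i(\hat x)\}$ on $\Omega$ and is critical by \eqref{eq:fermat}. Otherwise take $z\in\Omega$ with $F(z)\prec F(\hat x)$. Since $F$ is continuous at $z$ and the iterates are bounded, there is $s\in(0,1)$ such that $w^n:=(1-s)z+sx^n$ satisfies $F(w^n)\prec F(\hat x)$ for all $n$. So $z$ and all $w^n$ belong to $E$. For $k\ge n$, \eqref{eq:fejer} gives $\|x^k-w^n\|\le\|x^n-w^n\|$. By the identity
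\[
\|x-w^n\|^2=(1-s)\|x-z\|^2+s\|x-x^n\|^2-s(1-s)\|z-x^n\|^2,
\]
this reads
\[
s\|x^k-x^n\|^2\le(1-s)\big(\|x^n-z\|^2-\|x^k-z\|^2\big).
\]
As $\|x^k-z\|$ converges, $\{x^k\}$ is a Cauchy sequence. Hence $x^k\to\hat x$ strongly, and $\hat x$ is critical by Theorem~\ref{thm:main}.
\end{proof}

As in \cite{source}, call $F$ {\em pseudoconvex} if $f_i(y)<f_i(x)$ implies $\langle\omega,y-x\rangle<0$ for all $\omega\in\partial^Mf_i(x)$, whenever $i\in\mathcal I$ and $x,y\in\mathcal H$. We finish by recovering the second convergence theorem of that paper, in which the completeness assumption serves to ensure that $E\ne\emptyset$.

\begin{corollary}
If $F$ is pseudoconvex and $E\ne\emptyset$, then $\{x^k\}$ converges weakly to a weak Pareto point of $F$ in $\Omega$.
\end{corollary}

\begin{proof}
Suppose that $f_i(w)>\max\{f_i(x),f_i(y)\}$ for some $w$ on the segment $[x,y]$. Any element of the nonempty set $\partial^Mf_i(w)$ then has negative inner product with both $x-w$ and $y-w$, which is impossible. So $F$ is quasiconvex, and by Theorem~\ref{thm:quasi} the iterates converge weakly to a Pareto critical point $\hat x$. By \eqref{eq:dir} and pseudoconvexity, no $y\in\Omega$ satisfies $F(y)\prec F(\hat x)$.
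\end{proof}

\end{document}
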